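\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts, amsmath, amssymb}
\usepackage{hyperref}
\DeclareMathOperator{\sign}{sign}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{Learning Arbitrary Halfspaces on Hamming Balls in Subexponential Time, Independently of the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study online learning of a halfspace with at most $r$ relevant variables from noiseless examples in the Hamming ball $\{0,1\}^n_{\leq k}$. Examples are given as lists of their ones, and the bounds must not depend on $n$. This is Blum's infinite attribute model. For halfspaces with unrestricted weights, all earlier algorithms known to us are exponential in $\min(k,r)$, and low-weight polynomial threshold functions cannot remove this dependence.

We give a deterministic algorithm whose mistake bound and running time per example are $(kr)^{O(\sqrt{\min(k,r)})}$. For every $L \leq r$ we also obtain $(kr)^{O(L)}$ mistakes in time $(kr)^{O(L + r/L)}$. The same bounds hold for parities.

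Our method applies to every class of functions of $r$ variables that can be learned among $d$ variables with polynomial time and mistake bound. We show that every such class can be learned on $\{0,1\}^n_{\leq k}$ with time and mistake bound $2^{O((k+r)/\log(k+r))}$.
\end{abstract}

\section{Introduction}

This paper is about halfspaces that depend on few variables, evaluated on inputs that have few ones. We write $\{0,1\}^n_{\leq k}$ for the set of Boolean vectors with at most $k$ ones, and we identify a vector with the set of its ones.

\begin{definition}
A function $f \colon \{0,1\}^n_{\leq k} \to \{-1,1\}$ is an \emph{$r$-sparse halfspace} if $f(x) = \sign(w_0 + w_1x_1 + \ldots + w_nx_n)$ for some real weights such that at most $r$ of $w_1, \ldots, w_n$ are nonzero.
\end{definition}

We want to learn such functions in the mistake bound model~\cite{Lit88}.

\begin{definition}
An \emph{online learner} receives examples $x$ one at a time from an adversary. It predicts the value $f(x)$ of an unknown target $f$ and is then told this value. Its \emph{mistake bound} is the largest possible number of wrong predictions.
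\end{definition}

Throughout the paper an example is given as the list of its ones, and reading or comparing names of variables takes unit time. Thus $n$ may be arbitrarily large, or even infinite. We assume that $k, r \geq 2$ and $n \geq r$.

This setting was introduced by Blum~\cite{Blum92} under the name of the infinite attribute model. A typical example is a document, which contains few words out of an unbounded vocabulary. Blum asked whether decision lists can be learned in this model with time and mistake bound polynomial in $k$ and $r$. Decision lists are a special case of halfspaces, and attribute-efficient learning of halfspaces is a long-standing problem in its own right; see~\cite{Fel14}. Blum, Hellerstein and Littlestone~\cite{BHL95} studied the general question of when an efficient learner can be made insensitive to irrelevant variables. They gave a general transformation for learners that may ask membership queries.

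The difficulty is computational. The halving algorithm learns $r$-sparse halfspaces with polynomially many mistakes, but it takes exponential time. Cutting plane methods~\cite{MT94} run in polynomial time, but their mistake bound grows with the number of variables they keep track of, and every mistake may introduce $k$ new ones. The Winnow algorithm~\cite{Lit88} tolerates irrelevant variables, but its mistake bound is polynomial in the weights, which can be exponential even on Hamming balls~\cite{LS14}.

For decision lists, subexponential bounds come from polynomial threshold functions (PTFs). Klivans and Servedio~\cite{KS06} represented a list of length $r$ by a PTF of degree $\tilde O(r^{1/3})$ and weight $2^{\tilde O(r^{1/3})}$, and ran Winnow on its monomials. Further tradeoffs were found by Servedio, Tan and Thaler~\cite{STT12}. Podolskii and Proskurin~\cite{PP22} sharpened the construction of~\cite{KS06}. They also showed that on $\{0,1\}^n_{\leq k}$ such a list has a PTF of degree $O(\sqrt{k})$ and weight $r^{O(\sqrt{k})}$.

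This approach does not extend to all halfspaces. Sherstov~\cite{She21} constructed a halfspace on $h$ variables for which every PTF has degree $\Omega(h)$ or weight $2^{\Omega(h)}$, and for $h = \min(k,r)$ this halfspace embeds into our setting. To the best of our knowledge, no algorithm for $r$-sparse halfspaces in the infinite attribute model has avoided an exponential dependence on $\min(k,r)$.

\paragraph*{Our results}

We show that all halfspaces can be learned in subexponential time, whatever their weights.

\begin{theorem} \label{main}
There are deterministic online learners for $r$-sparse halfspaces on $\{0,1\}^n_{\leq k}$ with the following bounds, which do not depend on $n$.
\begin{enumerate}
\item[(a)] Mistake bound and time per example $(kr)^{O(\sqrt{k})}$.
\item[(b)] For any integer $1 \leq L \leq r$, mistake bound $(kr)^{O(L)}$ and time per example $(kr)^{O(L + r/L)}$.
\end{enumerate}
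In particular, both the mistake bound and the time can be made $(kr)^{O(\sqrt{\min(k,r)})}$.
\end{theorem}

Part (a) extends the exponent $\sqrt{k}$ of~\cite{PP22} from decision lists to all halfspaces, although the PTFs used there do not exist for this class. Part (b) is a tradeoff between time and mistakes of the kind that~\cite{KS06,PP22,STT12} give for decision lists. As a corollary, we learn PTFs of constant degree with $r$ monomials and arbitrary coefficients with time and mistake bound $(kr)^{O(\sqrt r)}$.

The proof uses only one property of halfspaces: among $d$ variables they can be learned efficiently with a number of mistakes that is nearly linear in $d$. Therefore it works for parities as well. If the number of mistakes is an arbitrary polynomial in $d$, we still get a subexponential bound, and we need no membership queries.

\begin{theorem} \label{general}
Suppose that a class of functions of $r$ variables, placed among any number $d \geq r$ of variables, has a deterministic online learner with time and mistake bound polynomial in $d$. Then it has a deterministic online learner on $\{0,1\}^n_{\leq k}$ with mistake bound and time per example $2^{O((k+r)/\log(k+r))}$. The constant in the exponent depends only on the polynomials.
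\end{theorem}

We do not reach polynomial bounds, and our results need the examples to be sparse and the labels to be correct.

\paragraph*{Our techniques}

Consider $M$ examples and keep only the variables that occur at least $\theta$ times. At most $kM/\theta$ variables remain. The discarded relevant variables spoil at most $r\theta$ examples, and each spoiled example may force a learner for the remaining variables to start again. Even if this learner makes only one mistake per variable, the resulting bound is $krM$. This is useless for every $\theta$, but it fails only by the factor $kr$.

To gain this factor we use two thresholds that differ by a large polynomial factor. The lower one controls the number of spoiled examples, and the upper one controls the dimension. The variables between the two thresholds need separate treatment. Among $L$ disjoint windows of this kind, one typically contains only $O(r/L)$ relevant variables, and we can afford to guess their hash values. Likewise, one window typically contains only $O(k/L)$ variables of the current example, and we can afford a separate learner for every set of their hash values. Having $L$ windows requires $M = (kr)^{O(L)}$, and balancing the two costs gives the square root.

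Guessing a part of the data that is free of errors and then solving it exactly is the idea of information set decoding~\cite{Pra62}. Variables with geometrically decreasing frequencies are used as a source of hardness for parities by Boyle et al.~\cite{BCG20}; we return to their function in Section~\ref{discussion}. We combine our guesses by the standard algorithm for experts that may abstain~\cite{Blum97,FSSW97}.

\paragraph*{Organization}

Section~\ref{prelim} collects the tools. In Section~\ref{halfspaces} we prove Theorem~\ref{main}, and in Section~\ref{classes} we prove Theorem~\ref{general}. The proofs of two standard facts are given in the appendix.

\section{Preliminaries} \label{prelim}

Logarithms are binary, $[n] = \{1, \ldots, n\}$, and $\sign 0 = 1$. Let $\G$ be a set of functions $g \colon \{0,1\}^r \to \{-1,1\}$. For $d \geq r$ we denote by $\G[d]$ the class of all functions $g(x_{i_1}, \ldots, x_{i_r})$ with $g \in \G$ and distinct $i_1, \ldots, i_r \in [d]$. For the target function we fix one such representation and call its $r$ variables \emph{relevant}.

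\begin{definition}
A \emph{base learner} for $\G$ with mistake bound $m(d)$ is a deterministic online learner that, given $d \geq r$, learns $\G[d]$ on $\{0,1\}^d$ with at most $m(d)$ mistakes. Its time per example is polynomial in $d$ and in the number of examples seen so far. The integer $m(d)$ is known.
\end{definition}

We will also run base learners on data that fit no function in $\G[d]$. We equip them with a clock, so that they always return some prediction within their time bound.

The base learner for halfspaces follows Maass and Tur\'an~\cite{MT94}. It uses Vaidya's cutting plane method, in which the number of cuts is nearly linear in the dimension.

\begin{theorem}[\cite{Vai96}] \label{vaidya}
Consider the following game. A cube $C \subseteq [-R,R]^D$ with side $\varepsilon \leq 1 \leq R$ is hidden. In each step the player names a point $v$ and receives a nonzero rational vector $z$ such that $\langle z, u - v \rangle \geq 0$ for all $u \in C$. There is a deterministic player for which the game lasts at most $O(D \log(2DR/\varepsilon))$ steps. Each step takes time polynomial in $D$, $\log(2R/\varepsilon)$ and the bit length of the received vectors.
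\end{theorem}

\begin{lemma} \label{base}
Halfspaces on $r$ variables have a base learner with mistake bound $m(d) = O(d(r \log r + \log d))$.
\end{lemma}
\begin{proof}
Write $\bar x = (1,x)$. By~\cite{MTT61}, the target has an integer weight vector $w \in \mathbb{Z}^{d+1}$ with entries of absolute value $2^{O(r\log r)}$ such that $f(x)\langle w, \bar x\rangle \geq 1$ for all $x \in \{0,1\}^d$. Let $C$ be the cube with center $w$ and side $1/(d+1)$. Then $f(x)\langle u, \bar x \rangle \geq 1/2$ for all $u \in C$ and all $x$.

The learner predicts $\sign \langle v, \bar x\rangle$, where $v$ is the current point of the player from Theorem~\ref{vaidya}. After a mistake we have $f(x)\langle v, \bar x\rangle \leq 0$, so $z = f(x)\bar x$ is a legal answer in the game. Thus the number of mistakes is at most the length of the game. \qed
\end{proof}

All our algorithms have the same form. They maintain a finite set of \emph{experts}. On a given example an expert is either asleep, or awake and making a prediction. Every expert starts with weight $1$. The algorithm predicts the weighted majority of the awake experts, and predicts $1$ in case of a tie. After a correct prediction nothing changes, including the internal states of the experts. After a mistake the algorithm multiplies the weights of the correct awake experts by $3/2$ and the weights of the wrong ones by $1/2$. It then lets the experts update their states.

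Since only mistakes affect the state, we ignore all other examples. We call the $t$-th mistake \emph{round $t$} and denote its example by $x^t$. A wrong prediction of an expert is called an \emph{error}.

\begin{lemma}[\cite{Blum97,FSSW97}] \label{experts}
Suppose that there are $Z$ experts. If one of them is awake in $T$ of the first $M$ rounds and makes at most $T/4$ errors in these rounds, then $T \leq 6 \log Z$.
\end{lemma}

To keep the algorithms deterministic we need two small sample spaces.

\begin{lemma}[\cite{FKS84}] \label{hash}
Let $p$ be a prime and $q$ a positive integer. For $\alpha \in [p-1]$ put $h_\alpha(u) = (\alpha u \bmod p) \bmod q$. Then for distinct $u, v \in [p-1]$ and a uniformly random $\alpha$ we have $\Pr[h_\alpha(u) = h_\alpha(v)] \leq 2/q$.
\end{lemma}

\begin{theorem}[\cite{NN93}] \label{bias}
For every $U$ and $0 < \varepsilon < 1$ one can construct, in time polynomial in $U/\varepsilon$, a multiset $\Omega$ of subsets of $[U]$ such that for all disjoint $A, R \subseteq [U]$
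\[ \Big| \Pr_{G \in \Omega}[A \subseteq G \text{ and } R \cap G = \emptyset] - 2^{-|A|-|R|} \Big| \leq \varepsilon. \]
\end{theorem}

\section{Halfspaces on Hamming balls} \label{halfspaces}

Each algorithm below has a parameter $M$. In the analysis we suppose that it makes $M$ mistakes, fix the resulting sequence $x^1, \ldots, x^M$, and find an expert that contradicts Lemma~\ref{experts}. The set of experts is specified in advance, so the expert that we find may depend on the whole sequence.

\subsection{Frequent and rare variables} \label{setup}

Variables receive serial numbers from $[kM]$ in the order of their first occurrence in $x^1, x^2, \ldots$ We fix a prime $p$ with $kM < p \leq 2kM$ and apply the hash functions $h_\alpha$ to variables through their serial numbers.

The \emph{count} of a variable in round $t$ is the number of examples among $x^1, \ldots, x^{t-1}$ that contain it. For every positive integer $\theta$ we have the following two facts.
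\begin{enumerate}
\item[(F1)] At most $kM/\theta$ variables ever reach count $\theta$, because there are at most $kM$ occurrences in total.
\item[(F2)] There are at most $r\theta$ rounds $t$ in which $x^t$ contains a relevant variable of count less than $\theta$, because only the first $\theta$ occurrences of a variable have this property.
\end{enumerate}

Each algorithm uses integer thresholds $\theta_0 > \theta_1 > \ldots > \theta_L \geq 1$. On \emph{level} $j \in [L]$ we call a variable
\begin{itemize}
\item \emph{heavy} if its count is at least $\theta_{j-1}$,
\item \emph{middle} if its count is at least $\theta_j$ and less than $\theta_{j-1}$,
\item \emph{light} if its count is less than $\theta_j$.
\end{itemize}
These notions depend on the round. Heavy and middle variables already have serial numbers. Let $A_{t,j}$ be the set of middle variables in $x^t$. Let $R_{t,j}$ be the set of all relevant variables that are middle in round $t$, whether or not they occur in $x^t$. In any round a variable is middle on at most one level, so
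\begin{equation} \label{disjoint}
\sum_{j=1}^L |A_{t,j}| \leq k, \qquad \sum_{j=1}^L |R_{t,j}| \leq r.
\end{equation}

On a fixed level a variable becomes middle at most once and stops being middle at most once. Hence $[M]$ splits into at most $2r+1$ intervals on each of which $R_{t,j}$ is constant. We call them the \emph{stable intervals} of level $j$, and write $R_I$ for the value of $R_{t,j}$ on the interval $I$.

Our experts use the base learner through the following procedure $P(d)$. It is given a rule that declares some variables \emph{visible} at the start of each round, and a visible variable stays visible. The procedure assigns the positions $1, \ldots, d-r$ to variables in the order in which they become visible, and ignores any further ones. It encodes an example as the vector in $\{0,1\}^d$ that has ones in the positions of the visible variables of this example. It passes this vector to the base learner and returns its prediction. Whenever the base learner has made $m(d)+1$ errors since its last start, it is restarted.

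We call round $t$ \emph{spoiled} if $x^t$ contains a relevant variable that is not visible.

\begin{lemma} \label{restart}
Suppose that $P(d)$ is run on some set of rounds, that at most $d-r$ variables are visible in each of them, and that at most $e$ of them are spoiled. Then it makes at most $(e+1)(m(d)+1)$ errors.
\end{lemma}
\begin{proof}
Some relevant variables receive a position during these rounds. Give the other relevant variables distinct positions among the last $r$, where the encoded examples are always zero. Moving the target to these positions gives a function $\hat f \in \G[d]$. In every round that is not spoiled, the label equals the value of $\hat f$ on the encoded example.

A run of the base learner that reaches $m(d)+1$ errors must therefore contain a spoiled round. So there are at most $e$ completed runs, followed by at most one unfinished run. \qed
\end{proof}

In the rest of this section we assume that $\G$ has a base learner with
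\begin{equation} \label{nearlinear}
m(d) + 1 \leq K d \log d \quad \text{for all } d \geq r,
\end{equation}
where $K$ is an integer. We put
\[ N = \max(k, r, K, 16), \qquad B = N^{10}, \qquad d_j = 5NB^j. \]
We will always have $L \leq N$. Then $\log d_j \leq 10(N+1)\log N \leq N^3$ for all $j \in [L]$, and so
\begin{equation} \label{cost}
m(d_j) + 1 \leq N^4 d_j = 5N^5B^j.
\end{equation}

\subsection{Bound in terms of the radius}

\begin{theorem} \label{radius}
If $\G$ has a base learner satisfying \eqref{nearlinear}, then $\G[n]$ has a deterministic online learner on $\{0,1\}^n_{\leq k}$ with mistake bound and time per example $N^{O(\sqrt{k})}$.
\end{theorem}
\begin{proof}
We choose the parameters
\[ L = \lceil \sqrt{k}\, \rceil, \quad a = \lfloor 8k/L \rfloor, \quad q = 64kr, \quad Q = (q+1)^a, \]
\[ M = QB^{L+1}, \qquad \theta_j = QB^{L-j}. \]
Note that $M = N^{O(\sqrt{k})}$.

There is one expert for every pair $(j, \alpha) \in [L] \times [p-1]$, and it is always awake. The expert keeps a separate copy of $P(d_j)$ for every set $\sigma \subseteq \{0, \ldots, q-1\}$ with $|\sigma| \leq a$. There are at most $Q$ copies. In all of them the visible variables are the heavy variables of level $j$.

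Given an example, the expert finds the set $A$ of its middle variables. If $|A| > a$, it predicts $1$. Otherwise it sends the example to the copy $\sigma = h_\alpha(A)$, and only this copy is consulted and updated. The whole algorithm takes time polynomial in $M$ per example.

Suppose that the algorithm makes $M$ mistakes. By \eqref{disjoint}, in each round at most $L/8$ levels have $|A_{t,j}| > a$. So we can fix a level $j$ such that $|A_{t,j}| > a$ in at most $M/8$ rounds.

Let $R$ be the set of relevant variables that occur in $x^1, \ldots, x^M$. By (F2), the set $A_{t,j}$ meets $R$ in at most $r\theta_0 = rM/B \leq M/32$ rounds. In any other round, Lemma~\ref{hash} gives
\[ \Pr_\alpha[h_\alpha(A_{t,j}) \cap h_\alpha(R) \neq \emptyset] \leq \frac{2kr}{q} = \frac{1}{32}. \]
Fix $\alpha$ for which this event happens in at most $M/32$ of these rounds. Call a copy $\sigma$ \emph{clean} if $\sigma \cap h_\alpha(R) = \emptyset$. The expert $(j,\alpha)$ sends the example to a clean copy in all but at most $M/8 + M/32 + M/32$ rounds.

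An example sent to a clean copy contains no relevant middle variable. Hence its round can be spoiled only by a light variable. By (F2), the clean copies receive at most $r\theta_j$ spoiled rounds altogether. By (F1), at most $kM/\theta_{j-1} = kB^j \leq d_j - r$ variables are ever visible. We sum the bound of Lemma~\ref{restart} over the clean copies and use \eqref{cost} and $Q \leq \theta_j$. The clean copies make at most
\[ (r\theta_j + Q)(m(d_j)+1) \leq 2N\theta_j \cdot 5N^5B^j = \frac{10M}{N^4} \leq \frac{M}{32} \]
errors.

In total the expert makes at most $7M/32 < M/4$ errors in $M$ rounds. By Lemma~\ref{experts},
\[ M \leq 6\log(Lp) \leq 6 \log(2N^2M). \]
This is false, since $M \geq N^{20}$ and $N \geq 16$. So the algorithm makes fewer than $M$ mistakes. \qed
\end{proof}

\subsection{Bound in terms of the number of relevant variables}

When $k$ is large, an example may have many middle variables on every level. We then use a level with few \emph{relevant} middle variables and make them visible. Their hash values suffice for this, because only a small fraction of the other middle variables share these values.

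\begin{theorem} \label{tradeoff}
If $\G$ has a base learner satisfying \eqref{nearlinear}, then for every integer $1 \leq L \leq r$ the class $\G[n]$ has a deterministic online learner on $\{0,1\}^n_{\leq k}$ with mistake bound $N^{O(L)}$ and time per example $N^{O(L + r/L)}$.
\end{theorem}
\begin{proof}
This time we choose
\[ b = \lfloor 2r/L \rfloor, \quad q = rB, \quad M = B^{L+1}, \quad \theta_j = B^{L-j}. \]
An expert is specified by a level $j \in [L]$, a number $\alpha \in [p-1]$, a set $J \subseteq \{0, \ldots, q-1\}$ with $|J| \leq b$, and an interval $I \subseteq [M]$. It is awake exactly in the rounds from $I$, and runs one copy of $P(d_j)$ on these rounds. A variable is visible if it is heavy, or if it is middle and its value under $h_\alpha$ lies in $J$. A visible variable indeed stays visible. The number of experts is
\[ Z \leq L \cdot p \cdot (q+1)^b \cdot M^2 = N^{O(L + r/L)}. \]
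Each of them takes time polynomial in $M$, which gives the time bound.

Suppose that the algorithm makes $M$ mistakes. By \eqref{disjoint}, in each round at most $L/2$ levels have $|R_{t,j}| > b$. Fix a level $j$ such that $|R_{t,j}| \leq b$ in at least $M/2$ rounds. Let $\mathcal{I}$ be the set of stable intervals $I$ of this level with $|R_I| \leq b$. Then $|\mathcal{I}| \leq 3N$, and the total length of these intervals is at least $M/2$.

We now choose an expert for each $I \in \mathcal{I}$. By (F1), at most $kB^{j+1}$ variables ever reach count $\theta_j$. For a random $\alpha$, the expected number of them whose hash value lies in $h_\alpha(R_I)$ is, by Lemma~\ref{hash}, at most
\[ r + kB^{j+1} \cdot \frac{2r}{q} = r + 2kB^j. \]
Fix $\alpha$ for which this number is at most $r + 2kB^j$, and take the expert $(j, \alpha, h_\alpha(R_I), I)$. At most $kB^j$ variables are ever heavy. So at most $3kB^j + r \leq d_j - r$ variables are visible to this expert.

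In the rounds from $I$ all relevant middle and heavy variables are visible to the chosen expert. Thus only light variables spoil its rounds. Let $E_I$ be the number of its errors. The intervals are disjoint, so (F2), Lemma~\ref{restart} and \eqref{cost} give
\[ \sum_{I \in \mathcal{I}} E_I \leq (r\theta_j + 3N)(m(d_j)+1) \leq 4N\theta_j \cdot 5N^5B^j = \frac{20M}{N^4} \leq \frac{M}{16}. \]
It follows that $\sum_{I \in \mathcal{I}} (|I|/4 - E_I) \geq M/16$. Hence some interval satisfies $|I|/4 - E_I \geq M/(48N)$. For this interval $E_I \leq |I|/4$ and $|I| \geq M/(12N)$. By Lemma~\ref{experts},
\[ M \leq 72 N \log Z \leq 72N(4 \log M + 24 N \log N). \]
This is false, since $M \geq N^{20}$ and $N \geq 16$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{main}]
By Lemma~\ref{base}, halfspaces satisfy \eqref{nearlinear} with $K = O(r \log r)$, so $N = (kr)^{O(1)}$. Part (a) follows from Theorem~\ref{radius} and part (b) from Theorem~\ref{tradeoff}. For the last statement we use (a) if $k \leq r$, and (b) with $L = \lceil \sqrt{r}\, \rceil$ otherwise. \qed
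\end{proof}

\begin{corollary}
PTFs of degree at most $\Delta \geq 1$ with at most $r$ monomials and arbitrary real coefficients can be learned on $\{0,1\}^n_{\leq k}$ with mistake bound and time per example $(k^\Delta r)^{O(\sqrt{r})}$.
\end{corollary}
\begin{proof}
Introduce a variable for each nonconstant multilinear monomial of degree at most $\Delta$. An example sets at most $k^\Delta$ of them to $1$, and the target becomes an $r$-sparse halfspace. \qed
\end{proof}

\begin{corollary} \label{parity}
The bounds of Theorem~\ref{main} also hold for parities of at most $r$ variables.
\end{corollary}
\begin{proof}
Consider the learner that predicts with any parity consistent with its past mistakes, found by Gaussian elimination. Each mistake increases the rank of the stored examples over $\mathbb{F}_2$, so this is a base learner with $m(d) = d$. Apply Theorems~\ref{radius} and~\ref{tradeoff}. \qed
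\end{proof}

\section{Arbitrary efficiently learnable classes} \label{classes}

If $m(d)$ is a general polynomial, each window has to be wider than the previous one, and we can afford only logarithmically many levels. At the same time, we can no longer pay a logarithmic number of bits for each middle variable. Instead, an expert guesses a set that contains the middle variables of the example and avoids the relevant middle variables. This costs one bit per variable.

\begin{proof}[of Theorem~\ref{general}]
Let $c \geq 1$ be an integer constant such that $m(d) + 1 \leq d^c$ for all $d \geq r$. Put $s = k + r$. By increasing $k$ we may assume that $s$ exceeds any constant that depends on $c$. We choose
\[ L = \left\lfloor \frac{\log s}{2\log(3c)} \right\rfloor, \quad u = \lfloor 2s/L \rfloor, \quad D_0 = s^2, \quad D_j = D_{j-1}^{3c}, \]
\[ M = 8^u D_L, \qquad \theta_j = M/D_j, \qquad d_j = sD_{j-1}. \]
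Then $u = \Theta(s/\log s)$ and $\log D_L \leq 2\sqrt{s}\log s$, so $M = 2^{O(s/\log s)}$. Since $s^2 \leq D_{j-1}$, we have $s(m(d_j)+1) \leq D_{j-1}^{2c}$, and therefore
\begin{equation} \label{cost2}
s\,\theta_j\,(m(d_j)+1) \leq M/s^2.
\end{equation}

Let $\Omega$ be the multiset from Theorem~\ref{bias} with $U = kM + u$ and $\varepsilon = 4^{-u}/2$. We identify variables with their serial numbers, and we use the last $u$ elements of $[U]$ for padding.

An expert is specified by a level $j$, a set $G \in \Omega$ and an interval $I \subseteq [M]$. It sleeps outside $I$. Given an example in a round from $I$, it finds the set $A$ of its middle variables. If $|A| > u$, it sleeps. Otherwise it adds the first $u - |A|$ padding elements to $A$, and it is awake exactly when the resulting set is contained in $G$. It runs $P(d_j)$ on the rounds in which it is awake, with the heavy variables visible. By (F1), there are at most $kD_{j-1} \leq d_j - r$ such variables. The number $Z$ of experts and the time per example are polynomial in $M$.

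Suppose that the algorithm makes $M$ mistakes. Call round $t$ \emph{good} on level $j$ if $|A_{t,j}| + |R_{t,j}| \leq u$ and $A_{t,j} \cap R_{t,j} = \emptyset$. By \eqref{disjoint}, on some level the first condition holds in at least $M/2$ rounds. By (F2), the second condition fails in at most $r\theta_0 \leq M/s$ rounds. So we can fix a level $j$ with at least $M/4$ good rounds.

Consider a stable interval $I$ of this level with $|R_I| \leq u$, and put $\pi_I = 2^{-u-|R_I|} \geq 4^{-u}$. Let $g_I$ be the number of good rounds in $I$. Let $e_I$ be the number of rounds in $I$ whose example contains a relevant light variable. Pick $G \in \Omega$ at random, and let $\mathcal{C}$ be the event $G \cap R_I = \emptyset$.

By Theorem~\ref{bias}, the probability that $\mathcal{C}$ holds and the expert $(j, G, I)$ is awake in a given round of $I$ is at most $3\pi_I/2$. For a good round it is at least $\pi_I/2$. When $\mathcal{C}$ holds, the expert sleeps on every example that contains a relevant middle variable, so only light variables spoil its rounds. Let $T$ be the number of rounds in which it is awake and $E$ the number of its errors. Lemma~\ref{restart} gives
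\[ \mathbf{E}\big[\mathbf{1}_{\mathcal{C}} \cdot (T/4 - E)\big] \geq \pi_I \Gamma_I, \quad \text{where} \quad \Gamma_I = \frac{g_I}{8} - \Big(\frac{3}{2}e_I + 4^u\Big)(m(d_j)+1). \]

There are at most $3s$ such intervals, and they contain all good rounds. Using (F2), the inequality $4^u \leq \theta_j$ and \eqref{cost2}, we get
\[ \sum_I \Gamma_I \geq \frac{M}{32} - 5s\,\theta_j\,(m(d_j)+1) \geq \frac{M}{32} - \frac{5M}{s^2} \geq \frac{M}{64}. \]
So some interval has $\Gamma_I \geq M/(192s)$, and hence some expert satisfies
\[ T/4 - E \geq \frac{4^{-u}M}{192s} = \frac{2^uD_L}{192s} \geq 2^u. \]
By Lemma~\ref{experts}, we get $2^u \leq 6\log Z = O(u)$. This is false for large $s$. \qed
\end{proof}

\section{Discussion} \label{discussion}

The main question left open is whether $r$-sparse halfspaces on $\{0,1\}^n_{\leq k}$ can be learned with polynomial, or at least quasi-polynomial, time and mistake bound.

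There is a reason to expect that a substantial improvement must use more about halfspaces than \eqref{nearlinear}. Boyle et al.~\cite{BCG20} proposed the candidate weak pseudorandom function
\[ F_y(x) = \bigoplus_{i=1}^{D} \bigoplus_{j=1}^{w} \bigwedge_{\ell=1}^{i} (x_{i,j,\ell} \oplus y_{i,j,\ell}). \]
If every block $x_{i,j}$ is written in the one-hot encoding, this function becomes a parity on a Hamming ball with $k = r = wD$. Suppose, as their conjecture suggests, that for some $w = \Theta(D)$ predicting $F_y$ from random examples takes time $2^{\Omega(D)}$. Then the exponent $\sqrt{\min(k,r)}$ that Corollary~\ref{parity} gives for parities is optimal up to a logarithmic factor when $k = r$. We do not know a comparable hard instance for halfspaces.

Another question concerns the whole Boolean cube. Can $r$-sparse halfspaces with arbitrary weights be learned on $\{0,1\}^n$ in time $n^{o(r)}$ with $2^{o(r)} \operatorname{polylog} n$ mistakes? Our proofs use the sparsity of examples to bound the number of frequent variables, and we have no replacement for this bound on the cube.

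\appendix

\section{Omitted proofs}

\begin{proof}[of Lemma~\ref{experts}]
The algorithm is wrong in every round, so the wrong awake experts have at least as much weight as the correct ones. Hence the update does not increase the total weight, which stays at most $Z$. After round $M$ the expert from the statement has weight at least
\[ (3/2)^{3T/4}(1/2)^{T/4} = (27/16)^{T/4} \geq 2^{T/6}. \]
Thus $T \leq 6 \log Z$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{hash}]
Suppose that $h_\alpha(u) = h_\alpha(v)$. Then $(\alpha u \bmod p) - (\alpha v \bmod p)$ is a nonzero multiple of $q$ of absolute value at most $p-1$. So $\alpha(u-v) \bmod p$ lies in a fixed set of at most $2(p-1)/q$ residues. This residue is uniformly distributed over $[p-1]$, and the bound follows. \qed
\end{proof}

\end{document}
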